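# Risk-Sensitive Q-Learning in Continuous Time for General Law-Invariant Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider entropy-regularized control of a stochastic differential equation (SDE) when the objective is an arbitrary functional of the law of the cumulative reward. Xie (2025) treated optimized certainty equivalents with smooth value functions. We prove that for every Lipschitz functional, concave or not, each optimal policy is the Gibbs policy of a q-function on the reward-augmented state. For an arbitrary functional, it is a limit of such policies. We construct these q-functions and characterize them by a martingale condition, without assuming differentiability, although the augmented SDE is degenerate and its volatility is controlled. Examples show that the main hypotheses cannot be removed.

## 1 Introduction

An agent acting in continuous time is often judged by the whole distribution of its return. A trader, for instance, may be assessed by a spectral risk measure, an expectile, a probability-weighted mean or a quantile. In general these criteria are neither smooth nor optimized certainty equivalents (OCEs). To learn under them, one must know what form optimal policies take and which observable condition identifies them.

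For expected rewards, Jia and Zhou (2023) show that the optimal policy is the Gibbs policy of a q-function, which a martingale condition identifies. Xie (2025) carries this over to OCEs by adding the accumulated reward to the state, assuming a $C^{1,2}$ value function and a continuous q-function. Asero et al. (2026) remove smoothness in the risk-neutral case when the volatility is nondegenerate and independent of the action. This excludes the augmented state, whose reward coordinate has no noise. In control theory, Miller and Yang (2017) handle OCE-type criteria by adding artificial noise, and Isohätälä and Haskell (2020) show that Markov controls on the augmented state suffice for general risk functionals. Berry et al. (2026) obtain Lipschitz near-optimal feedbacks for coherent risk measures from an augmented HJB equation with a law-dependent terminal utility. They smooth the risk measure, and control neither the volatility nor the accumulated cost rate.

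We extend these results in two ways. First, we give the exact form of *all* optimal policies for every Lipschitz functional, and a limiting form for every functional (Theorem 4.2). Second, we prove a martingale characterization on the degenerate augmented state, within a class of candidates that always contains the true solution (Theorem 4.1). The class is defined by a stability property that is weaker than continuity and cannot be omitted. We also correct Xie's Theorem 4.1, which tests only one initial value of the reward coordinate and fails as stated. Our standing restrictions are a compact action space, continuous data and nondegenerate noise in the original state.

## 2 Problem Formulation

Let $\mathcal A$ be a compact metric space with a reference probability $\lambda$, such as normalized Lebesgue measure. The data are a drift $\mu(t,x,a)$, a volatility $\sigma(t,x,a)$, a running reward $r(t,x,a)$ and a terminal reward $h(x)$, where $(t,x)\in[0,T]\times\mathbb R^d$. Put $\Sigma=\sigma\sigma^\top$ and
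$$\mathcal L^af=\partial_tf+\mu\cdot\nabla_xf+\tfrac12\Sigma:D_x^2f .$$
For a probability $\varpi$ on $\mathcal A$, write $f(\cdot,\varpi)=\int f(\cdot,a)\,\varpi(da)$ and $K(\varpi)=\mathrm{KL}(\varpi\|\lambda)$. Discounting at rate $\delta\ge0$ is absorbed into $r$, $h$ and the temperature $\tau_t=\tau e^{-\delta t}$, where $\tau>0$.

**Assumption 2.1.**

1. The functions $\mu,\sigma,r,h$ are continuous, and $\mu,\sigma,r$ are locally Lipschitz in $x$, uniformly in $(t,a)$.
2. The matrix $\Sigma$ is positive definite at every point.
3. There is $w\in C^2(\mathbb R^d)$ with $w\ge1$, $w(x)\to\infty$ as $|x|\to\infty$, $\mathcal L^aw\le Cw$ and $|\sigma^\top\nabla w|+|r|+|h|\le Cw$.

The third condition allows linearly growing coefficients with polynomially growing rewards, and bounded coefficients with exponentially growing rewards.

A *policy* from $(t,x)$ consists of a filtered probability space, a Brownian motion $W$ and a progressively measurable process $\pi_s$ of probabilities on $\mathcal A$. It may depend on the whole history. It drives the exploratory dynamics
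$$dX_s=\mu(s,X_s,\pi_s)\,ds+\Sigma(s,X_s,\pi_s)^{1/2}dW_s,\qquad X_t=x. \tag{1}$$
Ordinary actions correspond to $\pi_s=\delta_{a_s}$. Define
$$Y_s=\int_t^sr(u,X_u,\pi_u)\,du,\qquad Z^\pi=Y_T+h(X_T),\qquad H_s=\int_t^s\tau_uK(\pi_u)\,du .$$
Let $\nu^\pi$ be the law of $Z^\pi$, and let $H(\pi)=\mathbb EH_T\in[0,\infty]$. Given any real-valued functional $U$ of laws, we maximize
$$J_0^\pi=U(\nu^\pi)-H(\pi) \tag{2}$$
over policies from a fixed point $(0,x_0)$. The supremum is denoted by $J_0^*$.

## 3 Linearizing the Functional Objective

A *utility* is a locally Lipschitz function $\varphi:\mathbb R\to\mathbb R$ with $|\varphi'(y)|\le L(1+|y|)^m$ a.e., for some $L,m\ge0$. It need not be monotone or concave. We write $\langle\varphi,\nu\rangle=\int\varphi\,d\nu$.

Following Bäuerle and Ott (2011) and Xie (2025), we add a *budget* $b\in\mathbb R$ to the state. The augmented process from $z=(t,x,b)$ is $S_s^b=(s,X_s,b+Y_s)$, with generator $\mathcal L^a_{\rm aug}=\mathcal L^a+r\,\partial_b$. Xie's further discount coordinate is a function of time, so we omit it. Set
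$$J_\varphi^\pi(z)=\mathbb E\varphi(b+Z^\pi)-H(\pi),\qquad J_\varphi^*(z)=\sup_\pi J_\varphi^\pi(z),\qquad z_0=(0,x_0,0).$$

### 3.1 Lipschitz risk measures

Let $\mathcal N$ be a set of laws with all moments finite that contains every $\nu^\pi$ attainable from $(0,x_0)$. A *test class* is a nonempty convex set $\Phi$ of utilities vanishing at zero, with common constants $L,m$, which is closed under locally uniform convergence.

**Definition 3.1.** The functional $U$ is *Lipschitz* if, for some test class $\Phi$,
$$U(\nu')-U(\nu)\ge\min_{\varphi\in\Phi}\langle\varphi,\nu'-\nu\rangle\qquad\text{for all }\nu,\nu'\in\mathcal N. \tag{3}$$

By Kantorovich–Rubinstein duality, this includes every functional that is Lipschitz for the Wasserstein distance $W_1$. Examples are all finite law-invariant coherent risk measures on $L^1$, and all quantile averages $\int_0^1F_\nu^{-1}(u)\gamma(u)\,du$ with a bounded weight $\gamma$, monotone or not.

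It also includes the OCE $\sup_\eta\{\eta+\langle\varphi(\cdot-\eta),\nu\rangle\}$ of a utility $\varphi$ whenever the maximizing $\eta$ stays bounded on $\mathcal N$. For this, take the closed convex hull of the corresponding functions $\varphi(\cdot-\eta)-\varphi(-\eta)$. Mean–variance is such a case, since attainable means are bounded.

### 3.2 Markovian optimality

**Proposition 3.1.**

(i) *For any $U$, every optimal policy for (2) is Markovian in the augmented state: $\pi_s$ is a Borel function of $(s,X_s,Y_s)$, $ds\otimes d\mathbb P$-a.e.*

(ii) *If $U$ is Lipschitz, an optimal policy exists and*
$$J_0^*=\max_{\nu\in\mathcal N}\ \min_{\varphi\in\Phi}\ \big\{U(\nu)-\langle\varphi,\nu\rangle+J_\varphi^*(z_0)\big\}. \tag{4}$$
*Call $(\nu,\varphi)$ a max–min pair if $\nu$ attains the maximum and $\varphi$ attains the corresponding minimum. A policy is optimal if and only if, for some max–min pair, it attains $J_\varphi^*(z_0)$ and has $\nu^\pi=\nu$. For every max–min pair, some policy attaining $J_\varphi^*(z_0)$ is optimal for (2).*

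Formula (4) replaces the scalar search in Xie's meta-algorithm, and its inner problem is convex. The minimax argument behind it is of the kind used in stochastic optimal transport (Tan and Touzi, 2013) and convex Markov decision processes (Zahavy et al., 2021). The utility it produces need not be smooth, so the inner problem requires a nonsmooth theory.

## 4 Risk-Sensitive Q-Learning without Smoothness

Fix a utility $\varphi$, which we drop from the notation, and an exponent $p\in(d+2,\infty)$. Put
$$\mathcal D=[0,T)\times\mathbb R^d\times\mathbb R,\qquad \theta_N=\inf\{s\ge t:\ s\ge T-1/N\text{ or }|X_s|\ge N\}.$$

### 4.1 Martingale characterization

A *candidate* is a pair $(\hat J,\hat q)$ with the following properties.

- The function $\hat J$ is continuous on $[0,T]\times\mathbb R^d\times\mathbb R$, and $|\hat J|\le C(w(x)+|b|)^k$ for some $C,k$.
- The function $\hat q:\mathcal D\times\mathcal A\to\mathbb R$ is Borel and has an envelope: $|\hat q(z,a)|\le g(z)$ for some $g\in L^p_{\rm loc}(\mathcal D)$, which may be infinite on a null set.
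- At every point,
$$\hat J(T,x,b)=\varphi(b+h(x)),\qquad \int_{\mathcal A}e^{\hat q(z,a)/\tau_t}\lambda(da)=1. \tag{5}$$

Its *Gibbs policy* is $\hat\pi(z)(da)=e^{\hat q(z,a)/\tau_t}\lambda(da)$.

A *behavior policy* starts from $(0,x_0)$ and holds an action $a_k$ on each cell $[t_k,t_{k+1})$ of a fixed finite partition of $[0,T]$. Each $a_k$ is $\mathcal F_{t_k}$-measurable and has a law equivalent to $\lambda$. Sampling from a Gibbs policy at the grid times is one example. Fix any behavior policy. A candidate *passes the martingale test* if, under this policy,
$$M_s^b=\hat J(s,X_s,b+Y_s)-\int_0^s\hat q(u,X_u,b+Y_u,\pi_u)\,du, \tag{6}$$
stopped at $\theta_N$, is a martingale for almost every $b\in\mathbb R$ and every $N$.

To replace continuity of $\hat q$, we measure the effect of misreading the budget by $\eta$. For $z=(t,x,b)$ and a policy $\pi$ from $(t,x)$, set
$$D_N(\eta)=\mathbb E\int_t^{\theta_N}\tau_s\,\mathrm{KL}\big(\pi_s\,\|\,\hat\pi(S_s^{b+\eta})\big)\,ds,\qquad \Delta(\pi;z)=\sup_N\ \operatorname*{ess\,liminf}_{\eta\to0}D_N(\eta).$$

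**Definition 4.1.** A policy is a *stable run* of $\hat q$ from $z$ if $\pi_s=\hat\pi(S_s^b)$ a.e. and $\Delta(\pi;z)=0$. A candidate is *stable* if it has a stable run from every $z\in\mathcal D$.

Every candidate with continuous $\hat q$ is stable. Indeed, its closed-loop coefficients are continuous, so a weak solution exists, and Assumption 2.1 prevents explosion. Uniform continuity on compact sets then gives $D_N(\eta)\to0$.

**Theorem 4.1.** *Under Assumption 2.1, the following hold for every utility and every behavior policy.*

(i) *There is a function $q^*$ such that $(J^*,q^*)$ is a stable candidate and $q^*=\mathcal L^a_{\rm aug}J^*$ a.e., with weak derivatives. For every $z\in\mathcal D$, the policies attaining $J^*(z)$ are exactly the stable runs of $q^*$ from $z$.*

(ii) *A stable candidate satisfies $\hat J=J^*$ everywhere and $\hat q=q^*$ $dz\otimes\lambda$-a.e. if and only if it passes the martingale test.*

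(iii) *If a candidate passes the test, whether stable or not, then for every $z\in\mathcal D$ and every policy,*
$$\hat J(z)-J^\pi(z)=\Delta(\pi;z). \tag{7}$$

Identity (7) is a nonsmooth, entropy-regularized form of the performance difference formula of Kakade and Langford (2002). It shows that the test alone gives $\hat J\ge J^*$, and that the gap is exactly $\min_\pi\Delta(\pi;z)$. Combined with Section 3, it characterizes optimality for the original objective.

**Theorem 4.2.** *Let Assumption 2.1 hold.*

(i) *Let $U$ be Lipschitz. A policy $\pi$ is optimal for (2) if and only if there are a max–min pair $(\nu,\varphi)$ and a candidate for $\varphi$ passing the martingale test, such that $\pi$ is a stable run of that candidate from $z_0$ and $\nu^\pi=\nu$.*

(ii) *Let $U$ be arbitrary and let $\pi$ be optimal for (2). There are globally Lipschitz utilities $\varphi_n$ and numbers $\eta_n\to0$ such that the Gibbs policies $\pi_n^*$ of $q^*_{\varphi_n}$ satisfy*
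$$\mathbb E\int_0^T\mathrm{KL}\big(\pi_s\,\|\,\pi_n^*(s,X_s,\eta_n+Y_s)\big)\,ds\longrightarrow0 .$$

### 4.2 Consequence for the algorithm

The budget does not enter (1). One trajectory therefore gives the process (6) for every $b$, and the test needs no additional interaction with the environment. In Xie's CT-RS-q algorithm, one can draw budgets from a positive density after each episode and evaluate the temporal differences along $b+Y_s$. Similar relabeling is used in discrete time by Pires et al. (2025). We make no claim about convergence of the resulting iteration.

## 5 Application and Counterexamples

Consider Xie's two-asset portfolio problem with the allocation $a$ restricted to a compact interval. In the log-wealth variable the coefficients are bounded, $\Sigma=a^2\sigma_1^2+(1-a)^2\sigma_2^2>0$, and $h(x)=e^x$. Assumption 2.1 holds with $w=\cosh x$. Theorem 4.2 thus describes every optimal allocation rule under each criterion of Section 3.1.

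The following facts, proved in Appendix B, explain the form of our theorems.

1. **One budget is not enough.** A smooth pair can satisfy (5), make (6) a martingale at $b=0$ from every $(t,x)$, and still differ from $(J^*,q^*)$.
2. **Smooth candidates are not enough.** The function $J^*$ can have a kink, and $q^*$ can have no continuous version.
3. **Stability is needed.** For the CVaR utility, a candidate with Lipschitz $\hat J\ne J^*$ and bounded $\hat q$ can pass the test.
4. **Lipschitz cannot be weakened to Hölder.** For every $\alpha\in(0,1)$, a functional that is $\alpha$-Hölder for $W_1$ can have no optimal Gibbs policy.
5. **Ellipticity is needed.** Without it, a Lipschitz functional can have no optimal Gibbs policy.

## Appendix A. Theory of the Nonsmooth q-Function

**Notation.** A cylinder is the product of a bounded open time interval and an open ball. We extend the data to negative times by their values at $t=0$, so that time zero is interior. For measures, $\|\cdot\|$ is the total variation norm.

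### A.1 Standard tools

**(F1) Compactness.** Assumption 2.1 gives $\mathcal L^aw^k\le C_kw^k$ for all $k\ge1$. The supermartingale maximal inequality then yields $\mathbb E\sup_sw(X_s)^k\le C_k'w(x)^k$ for all policies.

The laws of $(X,\pi_s(da)ds)$ from a given point are the solutions of a relaxed martingale problem, and form a convex, weakly compact set (El Karoui et al., 1987). On this set $\nu^\pi$ is affine and continuous. The cost $H(\pi)$ is affine and lower semicontinuous, since $H_T$ is the relative entropy of $\tau_s\pi_s(da)ds$ with respect to $\tau_s\lambda(da)ds$. In particular, $J^*(z)$ is attained.

**(F2) Dynamic programming.** By the moment bounds, $|J^*|\le C(w+|b|)^{m+1}$, and $J^*$ is Lipschitz in $b$ on compact sets.

By ellipticity, the coefficients of (1) are locally Lipschitz in $x$ and, for total variation, in $\pi_s$. Hence $Z^\pi$ is continuous in probability in the starting point, uniformly in $(W,\pi)$. Restricting a policy to a later start, or extending it by $\lambda$ to an earlier one, does not increase $H$. It follows that $J^*$ is continuous up to time $T$.

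The dynamic programming principle (El Karoui et al., 1987; El Karoui and Tan, 2013) states that, for every policy and stopping time $\theta\in[t,T]$,
$$J^*(z)\ge\mathbb E\big[J^*(S_\theta^b)-H_\theta\big],\quad\text{with equality if the policy attains }J^*(z). \tag{8}$$

**(F3) Nondegenerate Itô processes** (Krylov, 1980, Sections 2.2, 2.6 and 2.10). Let $\theta$ be a stopping time no later than the exit of $(s,X_s)$ from a cylinder $Q$. Then
$$\mathbb E\int_t^\theta|f(s,X_s)|\,ds\le C\|f\|_{L^p(Q)},$$
uniformly over policies and starting points. Itô's formula holds up to $\theta$ for functions in $W^{1,2}_p(Q)$. An SDE with bounded Borel coefficients and uniformly positive definite covariance has a weak solution.

**(F4) Parabolic equations** (Crandall et al., 1998, 2000). Let $F(t,x,\xi,\Gamma)$ be convex and uniformly elliptic in the matrix $\Gamma$, Lipschitz in $\xi$, and zero at $(\xi,\Gamma)=0$. Suppose its modulus of continuity in $(t,x)$ is at most $(|\xi|+|\Gamma|)\,\omega(\cdot)$ for a fixed modulus $\omega$. For $c\ge0$, $f\in L^p(Q)$ and $u\in C(\bar Q)$, the equation
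$$\partial_tv+F(t,x,\nabla v,D^2v)-cv=f$$
has a unique solution in $C(\bar Q)\cap W^{1,2}_{p,\rm loc}(Q)$ equal to $u$ on the lateral and terminal boundary. If $c=0$ and $Q'\Subset Q$, then
$$\|v\|_{W^{1,2}_p(Q')}\le C\big(1+\|u\|_\infty+\|f\|_{L^p(Q)}\big).$$
Moreover, a function in $W^{1,2}_{p,\rm loc}$ has at almost every point a Taylor expansion given by its weak derivatives, with remainder $o(|t'-t|+|x'-x|^2)$.

**Averaging over the budget.** The law of $S_s^b$ may be singular, so (F3) does not apply to it directly. However, $Y$ is bounded up to $\theta_N$, and Lebesgue measure in $b$ is translation invariant. Integrating first in $b$, and then using (F3) and Hölder's inequality, gives
$$\int_I\mathbb E\int_t^{\theta_N}|g(S_s^b)|\,ds\,db\le C\|g\|_{L^p(\mathcal K)} \tag{9}$$
for every bounded interval $I$, where $\mathcal K\subset\mathcal D$ is a suitable compact set. In particular, for almost every $b$, the process $S^b$ spends no time in a given null set.

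### A.2 The HJB equation

We first freeze the degenerate variable, a device also used for partial regularity by de Feo et al. (2023).

**Lemma A.1.** *For every cylinder $Q'$ with closure in $\{t<T\}$, the norm $\|J^*(\cdot,\cdot,b)\|_{W^{1,2}_p(Q')}$ is locally bounded in $b$. Consequently $J^*$ is locally Lipschitz in $(x,b)$ on $\mathcal D$, and its weak derivatives $\partial_t,\nabla_x,D_x^2,\partial_b$ lie in $L^p_{\rm loc}(\mathcal D)$.*

*Proof.* Choose $Q\Supset Q'$ with closure in $\{t<T\}$. Let $b$ range over a bounded set, and put $u=J^*(\cdot,\cdot,b)$. Before exit from $Q$, (F2) gives $|J^*(S_s^b)-u(s,X_s)|\le C_0(s-t)$ for some $C_0>0$. For stopping times $\theta$ up to this exit, (8) therefore yields
$$\mathbb Eu(\theta,X_\theta)-u(t,x)\ \begin{cases}\le\mathbb E[H_\theta+C_0(\theta-t)]&\text{for every policy},\\ \ge\mathbb E[H_\theta-C_0(\theta-t)]&\text{for an optimal policy}.\end{cases} \tag{10}$$
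Define
$$F(t,x,\xi,\Gamma)=\max_\varpi\big\{\mu(t,x,\varpi)\cdot\xi+\tfrac12\Sigma(t,x,\varpi):\Gamma-\tau_tK(\varpi)\big\}.$$
Comparison with $\varpi=\lambda$ shows that the maximizer has $K(\varpi)\le C(|\xi|+|\Gamma|)$. Thus $F$ satisfies (F4) on $Q$. Let $v_n$ solve $\partial_tv_n+F-nv_n=-nu$ with boundary values $u$, and put $e=u-v_n$. We claim that $|e|\le C_0/n$.

Suppose $|e(t,x)|>C_0/n$ at some point of $Q$. Let $\theta$ be the first time at which $|e(s,X_s)|=C_0/n$. Since $e$ vanishes on the lateral and terminal boundary, the process stays in a compact subset of $Q$ until $\theta$. Itô's formula gives
$$\mathbb Ev_n(\theta,X_\theta)-v_n(t,x)\le\mathbb E\Big[H_\theta-\int_t^\theta ne(s,X_s)\,ds\Big]. \tag{11}$$
Equality holds for the feedback attaining the maximum in $F$. By (F3), this feedback can be run until $\theta$ and has $\mathbb EH_\theta<\infty$.

If $e(t,x)>C_0/n$, use an optimal policy. Then (10) and (11) give
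$$C_0/n-e(t,x)\ge\mathbb E\int_t^\theta(ne-C_0)\,ds\ge0,$$
a contradiction. If $e(t,x)<-C_0/n$, the maximizing feedback gives
$$-C_0/n-e(t,x)\le\mathbb E\int_t^\theta(ne+C_0)\,ds\le0,$$
again a contradiction. This proves the claim.

Hence $v_n\to u$ uniformly and $|\partial_tv_n+F|\le C_0$. The estimate in (F4) and weak compactness bound $u$ in $W^{1,2}_p(Q')$. The remaining assertions follow from (F2), Fubini's theorem and the Sobolev embedding for $p>d+2$. ∎

Choose Borel versions of the derivatives and put $q^0(z,a)=\mathcal L^a_{\rm aug}J^*(z)$.

**Lemma A.2.** *For almost every $z\in\mathcal D$, $\int e^{q^0(z,a)/\tau_t}\lambda(da)=1$.*

*Proof.* Almost every $z=(t,x,b)$ has two properties. First, $J^*(\cdot,\cdot,b)$ has the expansion of (F4) at $(t,x)$, with the chosen derivatives as coefficients. Second, $z$ is an $L^p$-Lebesgue point of these derivatives for boxes with sides of order $(\varepsilon^2,\varepsilon,\varepsilon^2)$.

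Fix such a point. Let $P$ be that Taylor polynomial plus the term $\partial_bJ^*(z)(b'-b)$, and define
$$R_\varepsilon(s,y,\beta)=\varepsilon^{-2}(J^*-P)(t+\varepsilon^2s,\ x+\varepsilon y,\ b+\varepsilon^2\beta).$$
On each bounded box, $\partial_sR_\varepsilon$, $D_y^2R_\varepsilon$ and $\partial_\beta R_\varepsilon$ tend to zero in $L^p$, and $R_\varepsilon(\cdot,\cdot,0)\to0$ uniformly. Integration in $\beta$ gives $R_\varepsilon\to0$ in $L^p$. The Sobolev embedding on each slice then gives $\int\|R_\varepsilon(\cdot,\cdot,\beta)\|_\infty^p\,d\beta\to0$. Since the $R_\varepsilon$ are Lipschitz in $\beta$ with a common constant, $R_\varepsilon\to0$ locally uniformly.

Let $\theta$ be the exit time from $[t,t+\varepsilon^2)\times B_\varepsilon(x)$. Then $|Y_\theta|\le C\varepsilon^2$. Itô's formula for $|X_s-x|^2+s-t$ gives $\mathbb E(\theta-t)\ge c\varepsilon^2$ with $c>0$. Itô's formula for $P$ gives, uniformly over policies,
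$$\mathbb EJ^*(S_\theta^b)-J^*(z)=\mathbb E\int_t^\theta q^0(z,\pi_s)\,ds+o(\varepsilon^2).$$
The function
$$\Lambda(s)=\max_\varpi\{q^0(z,\varpi)-\tau_sK(\varpi)\}=\tau_s\log\int e^{q^0(z,a)/\tau_s}\lambda(da)$$
is continuous. For an optimal policy, (8) gives $0\le\mathbb E\int_t^\theta\Lambda(s)\,ds+o(\varepsilon^2)$, so $\Lambda(t)\ge0$. For the constant policy attaining $\Lambda(t)$, it gives $0\ge\Lambda(t)\,\mathbb E(\theta-t)+o(\varepsilon^2)$, so $\Lambda(t)\le0$. ∎

Set $q^0=0$ on the exceptional null set. Then $(J^*,q^0)$ is a candidate.

### A.3 Martingales and weak derivatives

**Lemma A.3.** *Let $J$ be continuous on $\mathcal D$, and let $q$ be Borel with an envelope in $L^p_{\rm loc}(\mathcal D)$. Suppose that, away from finitely many times, the weak derivatives $\partial_t,\nabla_x,D_x^2,\partial_b$ of $J$ are locally in $L^p$ and $\mathcal L^a_{\rm aug}J=q$ $dz\otimes\lambda$-a.e. Let $\pi$ be a behavior policy, or any policy with $\mathbb EH_{\theta_N}<\infty$. Then for almost every $b$, the process*
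$$J(S_s^b)-\int_t^sq(S_u^b,\pi_u)\,du,$$
*stopped at $\theta_N$, is a martingale.*

*Proof.* Work first on a compact time interval containing no exceptional time. Mollify $J$ in all variables to obtain $J_n$. Then $J_n\to J$ locally uniformly and $\sup_a|\mathcal L^a_{\rm aug}(J_n-J)|\to0$ in $L^p_{\rm loc}$. By (9), along a subsequence and for almost every $b$, the drift integrals in Itô's formula for $J_n(S^b)$ converge in $L^1(\mathbb P)$. This proves the claim on the interval with $\mathcal L_{\rm aug}J$ in place of $q$.

The two drifts agree along the path for almost every $b$. If $\mathbb EH_{\theta_N}<\infty$, this follows from $\pi_s\ll\lambda$ and (9). For a behavior policy, the set $\{z:\mathcal L^{a_k}_{\rm aug}J(z)\ne q(z,a_k)\}$ is almost surely null, and we apply (9) conditionally on $\mathcal F_{t_k}$.

Finally, by (9), the stopped process is continuous and has an integrable supremum for almost every $b$. The martingale property therefore extends across the exceptional times. ∎

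For $\rho\in C_c^\infty(\mathbb R)$, a subscript $\rho$ denotes convolution in the budget variable alone.

**Lemma A.4.** *If a candidate passes the martingale test, then $(\hat J_\rho,\hat q_\rho)$ satisfies the hypotheses of Lemma A.3 for every $\rho$.*

*Proof.* For $b$ in a bounded set, Hölder's inequality gives $|\hat q_\rho|+|\partial_b\hat q_\rho|\le\bar g(t,x)$ with $\bar g\in L^p_{\rm loc}$. By (9) and Fubini's theorem, the stopped process (6) built from $(\hat J_\rho,\hat q_\rho)$ is a martingale for *every* $b$. By (F3), it is locally Lipschitz in $b$ with an integrable constant. We may therefore substitute a bounded $\mathcal F_s$-measurable budget in its increments after time $s$.

*Step 1: freezing the budget.* Fix $c\in\mathbb R$ and put
$$u=\hat J_\rho(\cdot,\cdot,c),\qquad f(t,x,a)=\hat q_\rho(t,x,c,a)-r(t,x,a)\,\partial_b\hat J_\rho(t,x,c).$$
Stop all processes at $\theta_N$ and substitute $b=c-Y_s$. For $s<s'$, the following quantity has conditional mean zero given $\mathcal F_s$:
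$$\begin{aligned}u(s',X_{s'})-u(s,X_s)&+\big[\hat J_\rho(s',X_{s'},c+Y_{s'}-Y_s)-\hat J_\rho(s',X_{s'},c)\big]\\&-\int_s^{s'}\hat q_\rho(l,X_l,c+Y_l-Y_s,\pi_l)\,dl .\end{aligned}$$
Sum over a partition and let its mesh tend to zero. The brackets converge boundedly to $\int r\,\partial_b\hat J_\rho(l,X_l,c)\,dl$, because $\partial_b\hat J_\rho$ is continuous. The integrals converge in $L^1(\mathbb P)$ by the bound $\bar g$. Hence
$$u(s,X_s)-\int_0^sf(l,X_l,\pi_l)\,dl, \tag{12}$$
stopped at $\theta_N$, is a martingale.

*Step 2: identification.* For $\lambda$-almost every $a$, conditionally on $a_k=a$, the process $X$ is a diffusion with generator $\mathcal L^a$ on $[t_k,t_{k+1}]$, and the increments of (12) there keep their martingale property.

Fix such an $a$ and a cylinder $Q\Subset(t_k,t_{k+1})\times\mathbb R^d$. By (F4), let $v$ solve $\mathcal L^av=f(\cdot,a)$ in $Q$ with boundary values $u$. Fix a time $s$. On the event $\{(s,X_s)\in Q\}$, the process $(u-v)(l,X_l)$, run from $s$ until exit from $Q$, is a bounded local martingale by (12) and (F3). It ends at zero, so $(u-v)(s,X_s)=0$ almost surely on this event.

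By ellipticity and the Stroock–Varadhan support theorem, the law of $X_s$ charges every open set. Continuity gives $u=v$ in $Q$. Thus $\mathcal L^au=f(\cdot,a)$ a.e., and the interior bounds in (F4) are locally uniform in $c$. Fubini's theorem completes the proof, with the grid times as the exceptional times. ∎

### A.4 Optimal policies have full support

**Lemma A.5.** *If $\pi$ attains $J^*(z)$, then $\pi_s$ is equivalent to $\lambda$, $ds\otimes d\mathbb P$-a.e.*

*Proof.* Since $H(\pi)<\infty$, $\pi_s$ has a density $f_s$ with $K(\pi_s)<\infty$ a.e. Let $\pi^\varepsilon=(1-\varepsilon)\pi+\varepsilon\lambda$, and drive $(X^\varepsilon,Y^\varepsilon)$ by the same Brownian motion. Put $\theta^\varepsilon=\theta_N\wedge\inf\{s:|X_s^\varepsilon-X_s|\ge1\}$. Gronwall's inequality gives
$$\mathbb E\sup_{s\le\theta^\varepsilon}\big(|X_s^\varepsilon-X_s|^2+|Y_s^\varepsilon-Y_s|^2\big)\le C\varepsilon^2 .$$
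Apply (8) to both policies at $\theta^\varepsilon$ and use the Lipschitz bound of Lemma A.1. This yields
$$\mathbb E\int_t^{\theta^\varepsilon}\tau_s\,\frac{K(\pi_s)-K(\pi_s^\varepsilon)}{\varepsilon}\,ds\le C .$$
For $\chi(y)=y\log y$, convexity gives $[\chi(y)-\chi((1-\varepsilon)y+\varepsilon)]/\varepsilon\ge\chi(y)$. At $y=0$ the left side equals $\log(1/\varepsilon)$. The quotient in the last display is therefore at least $\lambda(f_s=0)\log(1/\varepsilon)$.

Since $\mathbb P(\theta^\varepsilon<\theta_N)\le C\varepsilon^2$, letting $\varepsilon\to0$ gives $\mathbb E\int_t^{\theta_N}\lambda(f_s=0)\,ds=0$. Now let $N\to\infty$. ∎

## Appendix B. Details on the Counterexamples

Throughout, $d=1$, $T=1$, $\delta=0$, $\mu=0$, $x_0=0$, and $\lambda$ is uniform. We write $\mathsf h$ for the binary entropy.

**Fact 1.** Take $\mathcal A=[0,1]$, $\sigma=1$, $r=h=0$ and $\varphi(y)=y$, so that $J^*=b$. The pair $\hat J=b+(1-t)b^2$, $\hat q=0$ satisfies (5). Started from any $(t,x)$ with $b=0$, the tested process is identically zero. This pair meets all the conditions of Theorem 4.1 of Xie (2025), yet $\hat J\ne J^*$. The same example works for $\delta>0$.

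For Facts 2–4, take $\mathcal A=\{-1,1\}$, $\sigma=1$, $r=a$ and $h=0$. Put
$$\ell(k)=\tau\log\cosh(k/\tau),\qquad V_k=kb+(1-t)\ell(k),\qquad q_k=ka-\ell(k).$$
By Lemma A.3 and Theorem 4.1(ii), $(V_k,q_k)$ is the optimal pair for the utility $ky$.

**Fact 2.** Let $\varphi(y)=\max(0,y)$. The candidate $(\max(0,V_1),\,q_1\mathbf 1_{\{V_1>0\}})$ passes the test by Lemma A.3, so $J^*\le\max(0,V_1)$ by (7). The reverse inequality holds because $\varphi(y)\ge0$ and $\varphi(y)\ge y$. Hence $J^*$ has a kink along $\{V_1=0\}$, and $q^*$ jumps there.

**Fact 3.** Let $\varphi(y)=k\min(0,y)$ with $k>1$, the utility of CVaR at level $1/k$. The candidate $(\min(0,V_k),\,q_k\mathbf 1_{\{V_k<0\}})$ passes the test by Lemma A.3. Its value is zero for $-(1-t)\ell(k)/k\le b<0$.

However, $J^*<0$ whenever $b<0$. Indeed, the supremum is attained and is at most zero. A value of zero would force $H(\pi)=0$, hence $\pi=\lambda$ and $Z^\pi=0$, which gives the value $\varphi(b)<0$. This is an instance of the classical fact that an almost-everywhere solution of a Hamilton–Jacobi equation need not be a viscosity solution.

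**Fact 4.** Let $U(\nu^\pi)=-|1-\mathbb EZ^\pi|^\alpha$, and put $y=\mathbb E\int_0^1\pi_s(\{-1\})\,ds$. Jensen's inequality gives
$$J_0^\pi+\tau\log2\le-(2y)^\alpha+\tau\,\mathsf h(y).$$
Since $\mathsf h(y)\le C_\alpha y^\alpha$, the right side is negative for all $y\in(0,1]$ when $\tau$ is small. The policy $\pi\equiv\delta_1$ makes the left side zero. It is therefore the only optimal policy, whereas Gibbs policies charge both actions.

**Fact 5.** Take $\mathcal A=\{0,1\}$, $\sigma=a$, $r=0$, $h(x)=x$, $U(\nu^\pi)=-\mathbb E|Z^\pi|$ and $\tau<1/3$. With $y_s=\pi_s(\{1\})$ we have $dX_s=\sqrt{y_s}\,dW_s$.

The inequality $\mathsf h(y)\le ky+e^{-k}$ gives $\mathsf h(y)\le y\log^+(1/|x|)+|x|$ for $x\ne0$. By the occupation time formula, $y_s=0$ a.e. on $\{X_s=0\}$. Let $\psi(0)=\psi'(0)=0$ and $\psi''(x)=2\log^+(1/|x|)$, so that $|\psi'|\le2$. The Itô–Tanaka formula and the submartingale property of $|X|$ give
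$$\mathbb E\int_0^1\mathsf h(y_s)\,ds\le\mathbb E\psi(X_1)+\mathbb E|X_1|\le3\,\mathbb E|X_1| .$$
Thus $J_0^\pi+\tau\log2\le-(1-3\tau)\mathbb E|X_1|$. The only optimal policy is $\pi\equiv\delta_0$, which is not a Gibbs policy.

## Appendix C. Proofs

### C.1 Proof of Theorem 4.1

We prove (iii) first, then construct $q^*$, and finally deduce (ii).

**The identity (iii).** Let $(\hat J,\hat q)$ pass the test, and let $\pi$ be a policy from $(t,x)$ with $\mathbb EH_{\theta_N}<\infty$. By (9), the function
$$\zeta(b)=\mathbb E\Big[\hat J(S^b_{\theta_N})-\hat J(t,x,b)-\int_t^{\theta_N}\hat q(S_s^b,\pi_s)\,ds\Big]$$
is locally integrable. Lemmas A.4 and A.3 give $\rho*\zeta=0$ a.e. for every $\rho$, so $\zeta=0$ a.e.

At a point $z'$ with time coordinate $s$ where the envelope is finite,
$$\tau_s\,\mathrm{KL}(\varpi\|\hat\pi(z'))=\tau_sK(\varpi)-\hat q(z',\varpi).$$
Hence, for fixed $b$ and almost every $\eta$,
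$$D_N(\eta)=\hat J(t,x,b+\eta)-\mathbb E\hat J(S_{\theta_N}^{b+\eta})+\mathbb EH_{\theta_N}. \tag{13}$$
If $\mathbb EH_{\theta_N}=\infty$, both sides are infinite for almost every $\eta$, by (9). Thus (13) holds for every policy.

The right side of (13) is continuous in $\eta$, and $D_N$ increases with $N$. Let $\eta\to0$ and then $N\to\infty$. Dominated convergence, justified by (F1), and monotone convergence give (7). Letting $N\to\infty$ with $\eta$ fixed gives in addition, for almost every $\eta$,
$$\mathbb E\int_t^T\tau_s\,\mathrm{KL}\big(\pi_s\,\|\,\hat\pi(S_s^{b+\eta})\big)\,ds=(\hat J-J^\pi)(t,x,b+\eta). \tag{14}$$

**Construction of $q^*$ and proof of (i).** The candidate $(J^*,q^0)$ passes the test by Lemmas A.1–A.3. An optimal trajectory may, however, stay in a null set on which $q^0$ was chosen arbitrarily. We must select one version that serves all optimal policies from all starting points.

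Let $\pi^0$ be the Gibbs policy of $q^0$, and put
$$\bar\pi_n(t,x,b)=2^n\int_0^{2^{-n}}\pi^0(t,x,b+\eta)\,d\eta .$$
Let $G$ be the Borel set of points $z$ at which $\bar\pi_n(z)$ converges in total variation to a measure that is equivalent to $\lambda$ and different from $\pi^0(z)$. By Lebesgue's differentiation theorem for $L^1(\lambda)$-valued functions, $G$ is null.

On $G$, define $q^*$ as $\tau_t$ times the logarithm of a positive, jointly Borel density of the limit. Off $G$, put $q^*=q^0$. Then $(J^*,q^*)$ is a candidate, and it passes the test by Lemma A.3. Denote its Gibbs policy by $\pi^*$.

Let $\pi$ attain $J^*(z)$. The function $(J^*-J^\pi)(t,x,b+\eta)$ vanishes at $\eta=0$ and is locally Lipschitz in $\eta$. Apply (14) to $(J^*,q^0)$ and average over $\eta\in(0,2^{-n})$. Pinsker's and Jensen's inequalities give
$$\mathbb E\int_t^T\|\pi_s-\bar\pi_n(S_s^b)\|^2\,ds\le C2^{-n}.$$
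These bounds are summable, so $\bar\pi_n(S_s^b)\to\pi_s$ a.e. By Lemma A.5, the limit is equivalent to $\lambda$. If $S_s^b\in G$, it equals $\pi^*(S_s^b)$ by construction. Otherwise it equals $\pi^0(S_s^b)$, which is again $\pi^*(S_s^b)$.

Thus $\pi_s=\pi^*(S_s^b)$ a.e., and (7) gives $\Delta(\pi;z)=0$. Every optimal policy is therefore a stable run. Conversely, every stable run is optimal by (7). Optimal policies exist by (F1), so the candidate is stable.

**The characterization (ii).** If $\hat J=J^*$ and $\hat q=q^*$ a.e., the test is passed by Lemmas A.1 and A.3.

Conversely, let a stable candidate pass the test. By (7), $\hat J(z)\ge J^\pi(z)$ for every policy, with equality for a stable run. Hence $\hat J=J^*$. Applying Lemma A.4 to both candidates gives
$$\hat q_\rho=\mathcal L^a_{\rm aug}J_\rho^*=q_\rho^*\quad\text{a.e.}$$
Letting $\rho$ run through an approximate identity yields $\hat q=q^*$ a.e. ∎

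### C.2 Proofs of Proposition 3.1 and Theorem 4.2

**A duality formula.** Let $\Phi$ be any test class, and let $\nu$ have finite moments. By the Arzelà–Ascoli theorem, $\Phi$ is compact. The function
$$(\pi,\varphi)\mapsto\langle\varphi,\nu^\pi-\nu\rangle-H(\pi)$$
is affine in each variable, continuous in $\varphi$, and upper semicontinuous in $\pi$ by (F1). Its first term is uniformly bounded, and the policy $\pi\equiv\lambda$ has zero cost. We may thus restrict $\pi$ to the compact convex set $\{H\le c\}$ for a large $c$. Sion's minimax theorem gives
$$\min_{\varphi\in\Phi}\big\{J_\varphi^*(z_0)-\langle\varphi,\nu\rangle\big\}=\max_\pi\Big\{\min_{\varphi\in\Phi}\langle\varphi,\nu^\pi-\nu\rangle-H(\pi)\Big\}. \tag{15}$$

**Lipschitz functionals.** Applying (3) in both directions gives
$$|U(\nu')-U(\nu)|\le\max_{\varphi\in\Phi}|\langle\varphi,\nu'-\nu\rangle|.$$
By Skorokhod's representation and the uniform moment bounds, $U(\nu^\pi)$ is continuous in $\pi$. An optimal policy therefore exists by (F1).

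Let $\Psi(\nu)$ be the inner minimum in (4). Formulas (15) and (3) give $\Psi(\nu)\le J_0^*$ for every $\nu\in\mathcal N$. Formula (15) also gives $\Psi(\nu^\pi)\ge J_0^\pi$ for every policy. This proves (4).

If $\pi$ is optimal, then $\nu=\nu^\pi$ maximizes $\Psi$. For a corresponding minimizer $\varphi$,
$$U(\nu)-\langle\varphi,\nu\rangle+J_\varphi^*(z_0)=U(\nu)-H(\pi),$$
which says that $\pi$ attains $J_\varphi^*(z_0)$. Conversely, let $(\nu,\varphi)$ be a max–min pair, and let $\pi$ attain $J_\varphi^*(z_0)$ with $\nu^\pi=\nu$. The same equality then holds and gives $J_0^\pi=\Psi(\nu)=J_0^*$.

For any max–min pair $(\nu,\varphi)$, let $\pi$ attain the right side of (15). By (3), $J_0^\pi\ge\Psi(\nu)=J_0^*$. Moreover,
$$J_\varphi^\pi(z_0)-\langle\varphi,\nu\rangle\ge\Psi(\nu)-U(\nu)=J_\varphi^*(z_0)-\langle\varphi,\nu\rangle .$$
So $\pi$ is optimal for both problems. This proves Proposition 3.1(ii).

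Theorem 4.2(i) now follows. A policy attaining $J_\varphi^*(z_0)$ is a stable run of $q_\varphi^*$ by Theorem 4.1(i). In the other direction, a stable run from $z_0$ of any candidate passing the test attains $J_\varphi^*(z_0)$ by (7).

**Arbitrary functionals.** Let $\pi$ be optimal for (2), and put $\nu=\nu^\pi$. Then $H(\pi)<\infty$, and $\pi$ minimizes $H$ among policies with return law $\nu$. Apply (15) to the class of $n$-Lipschitz functions vanishing at zero. By Kantorovich–Rubinstein duality, a minimizer $\varphi_n$ satisfies
$$\varepsilon_n:=J_{\varphi_n}^*(z_0)-J_{\varphi_n}^\pi(z_0)=H(\pi)-\min_{\pi'}\big\{H(\pi')+nW_1(\nu^{\pi'},\nu)\big\}.$$
The sequence $\varepsilon_n$ is nonnegative and nonincreasing. The minimizing policies $\pi^n$ satisfy $W_1(\nu^{\pi^n},\nu)\le H(\pi)/n$. By (F1), a subsequence converges to a policy $\pi'$ with return law $\nu$. Along it,
$$\liminf H(\pi^n)\ge H(\pi')\ge H(\pi).$$
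Hence $\varepsilon_n\to0$.

The function $\eta\mapsto(J_{\varphi_n}^*-J_{\varphi_n}^\pi)(0,x_0,\eta)$ is continuous and equals $\varepsilon_n$ at zero. By (14), we can choose $|\eta_n|\le1/n$ such that
$$\mathbb E\int_0^T\tau_s\,\mathrm{KL}\big(\pi_s\,\|\,\pi_n^*(s,X_s,\eta_n+Y_s)\big)\,ds\le\varepsilon_n+1/n .$$
Since $\tau_s\ge\tau_T>0$, this proves Theorem 4.2(ii).

By Pinsker's inequality, along a subsequence $\pi_n^*(s,X_s,\eta_n+Y_s)\to\pi_s$ in total variation, $ds\otimes d\mathbb P$-a.e. Thus $\pi_s$ agrees a.e. with a Borel function of $(s,X_s,Y_s)$, which proves Proposition 3.1(i). ∎
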